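# Low-Variance Query Pools with Optimal Worst-Case Coverage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The estimator of Broder et al. counts the documents matching a pool of queries by sharing each document equally among the queries it matches. To lower its variance, they delete queries from the pool. Deletion changes the weights of the surviving queries, however, and can create a new heavy tail. We ask whether every pool contains a good sub-pool, and how many documents must be given up to obtain one.

For every corpus and every pool of $n$ queries, we show that some sub-pool has maximum weight within a constant factor of its mean and retains an $\Omega(1/\log n)$ fraction of the matched documents. More generally, for $K\ge6$, a maximum-to-mean ratio of $O(K)$ is compatible with retaining an $\Omega((h+\log K)/\log(Kn))$ fraction. Here $h$ is the average logarithm of the number of pool queries in a matched document. This trade-off is optimal in the worst case, up to constant factors. Given the corpus, such a sub-pool can be found in randomized polynomial time.

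**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]

**General Terms:** Algorithms, Measurement, Theory

**Keywords:** Corpus Size, Query Pool, Variance Reduction

## 1. INTRODUCTION

A measurement of a search engine from the outside usually begins with a pool of queries. In the method of Broder et al. [7], a document matching $j$ queries of the pool gives weight $1/j$ to each of them. The weight of a random query, multiplied by the size of the pool, is then an unbiased estimate of the number of matched documents.

This estimate can have large variance. Broder et al. respond by discarding the heaviest queries, or by keeping only words of medium frequency. Both work well in their experiments. In support of the first, they show that truncating a monotone distribution does not increase its variance.

A smaller pool does not yield a truncated distribution, though, because documents pass their weight to the queries that remain. It is therefore unclear whether pruning can always succeed, even with full knowledge of the corpus. We answer this question.

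### 1.1 Why the choice of pool matters

A sub-pool is judged by two quantities. Its *skew*, the ratio of the largest weight to the mean weight, bounds the number of queries needed for estimation and for rejection sampling. Its *coverage* is the fraction of the originally matched documents that it still matches. Coverage determines how much of the corpus is measured, and how many random documents are needed to extrapolate to the rest. A single query has skew one and the whole pool has coverage one. The difficulty is to do well on both.

### 1.2 Our methods and results

#### 1.2.1 Pruning is not truncation

Consider queries $1,\dots,n$ and documents $d_i=\{i,\dots,n\}$ for $1\le i\le n$. The mean weight is $1$. The heaviest query is $n$, and its weight is the harmonic number $H_n$. Deleting it produces the same instance with $n-1$ in place of $n$. Repeatedly deleting the heaviest query therefore reaches skew $K$ only when at most $e^K$ documents remain matched.

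Thresholding from both sides can also fail. In Section 5.2 we give a corpus on which every deterministic rule that judges a query by its frequency and original weight has relative variance $\Omega(n^{1/5})$ or coverage $O(n^{-1/5})$.

#### 1.2.2 The trade-off

Let $h\ge\ln2$ be the average of $\ln(1+j)$ over matched documents, where $j$ is the number of pool queries in the document. For every corpus and every $K\ge6$, there is a sub-pool of skew $O(K)$ and coverage
$$\Omega\left(\frac{h+\ln K}{\ln(3Kn)}\right)$$
(Theorem 8). For every document length there are corpora on which this is optimal, even if only the variance is constrained (Theorem 12).

Long documents thus help. If a constant fraction of the matched documents contain $n^{\Omega(1)}$ pool queries, then constant skew and constant coverage can be had together. Result limits help as well. If no query matches more than $k$ documents, then constant skew is possible with coverage $\Omega(1/\log(2k))$, however large the pool.

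If only the variance matters, its bound can be made small. For each fixed $\epsilon>0$, some sub-pool of coverage $\Omega(h/\log(2n))$ has variance at most $1+\epsilon$ times its squared mean (Theorem 5).

#### 1.2.3 The method

If weights stayed fixed under deletion, we could group them by scale and keep the best group. Since they move, we let a concave program select queries fractionally, at a common price that we gradually lower. A query whose weight rises too far above the price is banned permanently.

One ban can set off many others, and we make no attempt to control this at any single price. Instead we show that the value destroyed by bans must have been accumulated earlier by pools without heavy queries. One of those pools is therefore good. We round it to a set and repair the remaining heavy queries using only additions, which cannot make any query heavier.

### 1.3 Organization

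Earlier work is reviewed in Section 2. Section 3 constructs fractional pools, and Section 4 turns them into ordinary pools. Section 5 gives the hard corpora and the limitations of the results. Section 6 closes with open questions.

## 2. RELATED WORK

The closest work is that of Broder et al. [7], from which we take the estimator, the idea of pruning, and the applications in Section 4.4. Correcting for multiple counting in a union of sets goes back to Karp and Luby [13]. Bar-Yossef and Gurevich [4] handle inaccurate document degrees and reduce variance by Rao–Blackwellization. Zhang, Zhang, and Das [17] use stratified sampling. These methods change the estimator for a given pool. We know of no earlier worst-case guarantee for the choice of pool.

Motwani, Panigrahy, and Xu [14] and Beretta and Tětek [5] estimate sums from uniform and proportional samples. Recently, Chakrabarty, LaPorte, and Seshadhri [8] used the same weights as [7] to count the edges of an arbitrary hypergraph. With access to random vertices and edges, $O(\epsilon^{-2}\sqrt n+\sqrt n\log n)$ local probes suffice and $\Omega(\sqrt n)$ are necessary. They count all matched documents without preprocessing, whereas we ask how many can be counted cheaply after a pool has been designed.

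Logarithmic losses are familiar from unique coverage [9], single-price selling [2], and equal-pay contracts [12]. We borrow the idea of integrating demand over prices from Balcan, Blum, and Mansour [2]. A price bounds the marginal values of the selected items from below. Variance reduction also needs an upper bound, and the bans supply it.

The harmonic potential in Section 4.2 is Rosenthal's [16], and local search on it was used for committee elections by Aziz et al. [1]. Repeatedly removing participants whose shares exceed a threshold is the cost-sharing procedure of Moulin and Shenker [15]. Poisson smoothing and rounding of coverage objectives appear in [3, 10]. Lemma 6 is in the spirit of the threshold theorem of Bollobás and Thomason [6]. Its proof uses standard tools, and it may be folklore.

## 3. BASIC METHODS

As in [7], we assume that a query returns all matching documents.

**Notation.** Let $A$ be a pool of $n$ queries. For $S\subseteq A$, let $D_S$ be the set of documents matching some query of $S$, and let $m=|D_A|\ge1$. We regard a document $d$ as the set of queries of $A$ that it matches; different documents may have the same set. Sums over $d$ range over $D_A$. For any $a\in A$, put
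$$w_a(S)=\sum_{d\ni a}\frac1{1+|(d\cap S)\setminus\{a\}|}.$$
For $a\in S$, this is the weight defined in [7]. It is non-increasing in $S$ and does not depend on whether $a\in S$. Also, $\sum_{a\in S}w_a(S)=|D_S|$.

The coverage of $S$ is $|D_S|/m$. When $D_S\ne\emptyset$, the skew and the *relative variance* (variance over squared mean) are
$$\operatorname{skew}(S)=\frac{|S|\max_{a\in S}w_a(S)}{|D_S|},\qquad 
\operatorname{rv}(S)=\frac{|S|\sum_{a\in S}w_a(S)^2}{|D_S|^2}-1.$$
Note that $1+\operatorname{rv}(S)\le\operatorname{skew}(S)\le n$. Let $k$ be the largest number of documents matching one query, and set
$$h=\frac1m\sum_d\ln(1+|d|),\qquad \rho=\frac{nk}{m}\in[1,n].$$

### 3.1 Fractional pools

Let
$$\psi(t)=\int_0^1e^{-st}\,ds=\frac{1-e^{-t}}t,\qquad \varphi(t)=\int_0^t\psi(s)\,ds.$$
Then $\psi$ is strictly decreasing, $\psi(t)\ge1/(1+t)\ge e^{-t}$, and $\varphi(t)\ge\ln(1+t)$. For $x\in[0,1]^A$, write $|x|=\sum_ax_a$, and call $x(d)=\sum_{a\in d}x_a$ the *load* of $d$. The fractional versions of weight and of the number of matched documents are
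$$u_a(x)=\sum_{d\ni a}\psi(x(d)),\qquad c(x)=\sum_d\left(1-e^{-x(d)}\right)=\sum_ax_au_a(x).$$
A vector $x$ supported on $T\subseteq A$ is *$K$-flat on $T$* if $c(x)>0$ and
$$u_a(x)\le K\,c(x)/|x|\qquad\text{for all }a\in T.$$

### 3.2 The sweep

Fix a cap $\beta\in(0,1]$ and a threshold $K>1$. For $T\subseteq A$ and a price $\sigma>0$, let
$$\Psi(T,\sigma)=\max_{x\in[0,\beta]^T}\ \sum_d\varphi(x(d))-\sigma|x|,$$
where coordinates outside $T$ are zero. By strict concavity, the optimal loads are unique, and by compactness they are continuous in $\sigma$. The same then holds for $u_a$, $c$, and $|x|$ at the optimum. The envelope theorem gives $\partial\Psi/\partial\sigma=-|x|$.

The partial derivatives of the objective are $u_a-\sigma$. Hence, at an optimum and for $a\in T$,
$$x_a>0\ \Rightarrow\ u_a\ge\sigma,\qquad x_a<\beta\ \Rightarrow\ u_a\le\sigma. \tag{1}$$
In particular,
$$c(x)\ge\sigma|x|. \tag{2}$$

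A *sweep* starts with $T=A$ and lowers $\sigma$ continuously from $k$ to $\sigma_*=m/(3Kn)$. At any moment, a query $a\in T$ with $u_a\ge K\sigma$ may be *banned*, that is, removed from $T$. Bans occur one at a time, and the optimum is recomputed after each. Let $x^\sigma$ be the optimum at price $\sigma$ after any bans at that price, and define
$$\Gamma=\int_{\sigma_*}^k c(x^\sigma)\,\frac{d\sigma}{\sigma}.$$

LEMMA 1. *Every sweep has $\Gamma\ge\frac14\beta(1-1/K)\,hm$.*

PROOF. Let $\Delta_a$ be the drop in $\Psi$ when $a$ is banned, and let $T_*$ be the final set. Since $\varphi(t)\le t$, we have $\Psi(A,k)=0$. Between bans, $\Psi$ grows at rate $|x^\sigma|$ as the price falls. Thus
$$\Gamma\overset{(2)}{\ge}\int_{\sigma_*}^k|x^\sigma|\,d\sigma=\Psi(T_*,\sigma_*)+\sum_{a\text{ banned}}\Delta_a. \tag{3}$$

Suppose $a$ is banned from $T$. Let $x$ and $x'$ be optima just before and just after the ban. Then $x_a=\beta$ by (1), and $x'_a=0$. By concavity,
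$$\Delta_a\ge\sum_{b\in T}(u_b(x)-\sigma)(x_b-x'_b)\ge\beta\,(u_a(x)-\sigma), \tag{4}$$
since every summand is nonnegative by (1). With $\alpha=\beta(1-1/K)/2$, this gives $\Delta_a\ge2\alpha u_a(x)$.

Let $\Lambda(T)=\sum_d\ln(1+|d\cap T|)$, so that $\Lambda(A)=hm$. Since $x(d)\le|d\cap T|$,
$$\Lambda(T)-\Lambda(T\setminus\{a\})=\sum_{d\ni a}\ln\left(1+\frac1{|d\cap T|}\right)\le\sum_{d\ni a}\frac2{1+|d\cap T|}\le2u_a(x).$$
Summing over the bans, we get $\sum_a\Delta_a\ge\alpha(hm-\Lambda(T_*))$.

Finally, the vector equal to $\alpha$ on $T_*$ is feasible, and $\varphi(\alpha t)\ge\alpha\ln(1+t)$ by concavity. Hence $\Psi(T_*,\sigma_*)\ge\alpha(\Lambda(T_*)-n\sigma_*)$. Substituting in (3) gives $\Gamma\ge\alpha(hm-m/3)\ge\alpha hm/2$, because $h\ge\ln2>2/3$. □

A large threshold gives a further gain, because queries survive over a longer range of prices.

LEMMA 2. *If $\beta=1$ and $K\ge6$, then every sweep has $\Gamma\ge(h+\ln K)\,m/11$.*

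PROOF. Let $\sigma_a$ be the price at which $a$ is banned, or $\sigma_*$ if it never is. By (4), $\Delta_a\ge(K-1)\sigma_a$ for banned $a$. So by (3),
$$\sum_a\sigma_a\le\frac{\Gamma}{K-1}+n\sigma_*\le\frac{\Gamma+m}{K-1}. \tag{5}$$

Assign each document to any one of its queries, and let $m_a\le k$ be the number assigned to $a$. Suppose $\sigma_a<\sigma\le m_a/2$. We claim that the documents assigned to $a$ contribute at least $m_a/2$ to $c(x^\sigma)$. If $x^\sigma_a=1$, each contributes at least $1-1/e$. Otherwise, (1) gives $\sum_{d\ni a}e^{-x^\sigma(d)}\le u_a\le\sigma\le m_a/2$, which again proves the claim.

Integrating and applying the log-sum inequality,
$$\Gamma\ge\sum_{a:\,m_a>0}\frac{m_a}2\ln\frac{m_a}{2\sigma_a}\ge\frac m2\ln\frac{m}{2\sum_a\sigma_a}.$$
Write $\gamma=\Gamma/m$. By (5), and since $(K-1)/2\ge\sqrt K$,
$$2\gamma\ge\ln\frac{K-1}{2}-\ln(1+\gamma)\ge\frac{\ln K}2-\gamma.$$
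Thus $6\gamma\ge\ln K$. Lemma 1 gives $5\gamma\ge h$, and we add the two inequalities. □

COROLLARY 3. *There are $T\subseteq A$ and $x\in[0,\beta]^T$ such that $x$ is $K$-flat on $T$ and*
$$\frac{c(x)}m\ge\frac{\beta(1-1/K)\,h}{4\ln(3K\rho)}.$$
*If $\beta=1$ and $K\ge6$, the right side can be replaced by $(h+\ln K)/(11\ln(3K\rho))$.*

PROOF. Ban a query whenever this is permitted. By continuity this defines a sweep, and $u_a(x^\sigma)<K\sigma$ for every surviving $a$. Since $\ln(k/\sigma_*)=\ln(3K\rho)$, some price has $c(x^\sigma)\ge\Gamma/\ln(3K\rho)$. Flatness follows from (2). □

### 3.3 Sampling

Given $x\in[0,\beta]^T$, let $P_t$ contain each $b\in T$ independently with probability $1-e^{-tx_b}$. Then $E|P_t|\le t|x|$ and $E|D_{P_1}|=c(x)$.

LEMMA 4. *For every query $a$,*
$$E[w_a(P_1)]\le e^{2\beta}u_a(x),\qquad E[w_a(P_1)^2]\le2e^{4\beta}u_a(x)^2.$$

PROOF. Fix $d\ni a$, and let $Z=|(d\cap P_1)\setminus\{a\}|$ and $\lambda=E[Z]$. By independence, $E[(1-s)^Z]\le e^{-s\lambda}$ for $s\in[0,1]$. Integrating over $s$ gives $E[1/(1+Z)]\le\psi(\lambda)$. Similarly,
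$$E\frac1{(1+Z)^2}\le E\frac2{(1+Z)(2+Z)}=2\int_0^1s\,E[(1-s)^Z]\,ds\le2\int_0^1se^{-s\lambda}ds\le2\psi(\lambda)^2.$$
For the last step, write $\psi(\lambda)^2$ as the integral of $e^{-(s_1+s_2)\lambda}$ over the unit square and restrict to $s_1+s_2\le1$.

Let $z=x(d)-x_a$. Since $1-e^{-y}\ge e^{-\beta}y$ on $[0,\beta]$, we have $\lambda\ge e^{-\beta}z$. As $t\psi(t)$ is increasing,
$$\psi(\lambda)\le\psi(e^{-\beta}z)\le e^\beta\psi(z)\le e^{2\beta}\psi(x(d)),$$
where the last step follows from the integral defining $\psi$. Now sum over $d\ni a$, using Minkowski's inequality for the second moment. □

## 4. APPLICATIONS OF THE SWEEP

We round a flat vector in two ways. Independent sampling is enough to control the variance. Controlling the maximum takes an additional repair step.

### 4.1 Low variance via sampling

THEOREM 5. *For every corpus, every pool $A$, and every $\epsilon\in(0,1]$, there is $S\subseteq A$ with $\operatorname{rv}(S)\le1+\epsilon$ and coverage $\Omega(\epsilon^3h/\ln(4\rho))$.*

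PROOF. Apply Corollary 3 with $\beta=\epsilon/32$ and $K=1+\epsilon/16$. Then $c(x)=\Omega(\epsilon^2hm/\ln(4\rho))$. Put
$$\sigma=c(x)/|x|,\qquad V_0=2e^{4\beta}K\le2+\epsilon/2,\qquad V=2+\epsilon.$$
The weight $w_a(P_1)$ is independent of the event $a\in P_1$. So by Lemma 4 and flatness,
$$E\sum_{a\in P_1}w_a(P_1)^2\le2e^{4\beta}\sum_ax_au_a(x)^2\le V_0\,\sigma\,c(x).$$
With $\tau=\sigma\sqrt{V_0}$, define
$$Y(S)=2\sqrt V\,|D_S|-\tau|S|-\frac1\tau\sum_{a\in S}w_a(S)^2.$$
Then $E[Y(P_1)]\ge2(\sqrt V-\sqrt{V_0})\,c(x)>0$. Choose $S$ with $Y(S)$ at least this large. It satisfies
$$|D_S|\ge\left(1-\sqrt{V_0/V}\right)c(x)\ge\epsilon\,c(x)/12.$$
Moreover, $Y(S)>0$ and the AM–GM inequality give $|S|\sum_{a\in S}w_a(S)^2\le V|D_S|^2$. □

### 4.2 Bounded skew via repair

A sampled pool may still contain heavy queries, and deleting them could start a cascade. We dilute them instead. The next lemma will show that this takes only a constant number of additions per query, on average.

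For a nonempty family $\mathcal U$ of subsets of $T$ that is closed under taking supersets, let $\operatorname{dist}(Q,\mathcal U)$ be the least number of elements whose addition puts $Q$ in $\mathcal U$.

LEMMA 6. *If $\Pr[P_1\notin\mathcal U]\le p$ with $0<p<1$, then $E[\operatorname{dist}(P_e,\mathcal U)]\le p/(1-p)$.*

PROOF. Write $F(Q)=\operatorname{dist}(Q,\mathcal U)$, $g(t)=E[F(P_t)]$, and $p_b=1-e^{-tx_b}$. The differences $\delta_b=F(P_t\setminus\{b\})-F(P_t\cup\{b\})$ lie in $\{0,1\}$. Differentiating,
$$-g'(t)=\sum_bx_b(1-p_b)E[\delta_b].$$
The Efron–Stein inequality [11] states that $\operatorname{var}[F(P_t)]\le\sum_bp_b(1-p_b)E[\delta_b^2]$. Since $p_b\le tx_b$, the variance is at most $-tg'(t)$.

For $t\ge1$ we have $\Pr[F(P_t)>0]\le p$, so Cauchy–Schwarz gives $E[F(P_t)^2]\ge g(t)^2/p$. Therefore
$$-tg'(t)\ge(1/p-1)\,g(t)^2.$$
If $g(e)=0$, we are done. Otherwise $(1/g)'\ge(1/p-1)/t$ on $[1,e]$, and integration gives $1/g(e)\ge1/p-1$. □

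LEMMA 7. *If $K\ge1$ and $x\in[0,1]^T$ is $K$-flat on $T$, then some $S\subseteq T$ has $|D_S|\ge c(x)/2$ and $\operatorname{skew}(S)\le1664K$.*

PROOF. Let $\sigma=c(x)/|x|$.

*A base pool.* Start with $B=\emptyset$. As long as possible, add a query $a\in T\setminus B$ with $w_a(B)>\sigma/2$, or delete a query $a\in B$ with $w_a(B)<\sigma/4$. Each move raises $\sum_dH_{|d\cap B|}-3\sigma|B|/8$ by at least $\sigma/8$, so the process stops. At the end,
$$|B|\le4|D_B|/\sigma,\qquad w_a(B)\le\sigma/2\quad\text{for }a\in T\setminus B. \tag{6}$$
A document outside $D_B$ contributes $1$ to $w_a(B)$ for each of its queries $a$. Hence
$$c(x)\le|D_B|+\sum_{d\notin D_B}x(d)\le|D_B|+\sum_{a\in T\setminus B}x_aw_a(B)\le|D_B|+\frac{c(x)}2,$$
and so
$$|D_B|\ge c(x)/2=\sigma|x|/2. \tag{7}$$
By (6), any query of $T$ that we add to $B$ will have weight at most $\sigma/2$. Only the members of $B$ need repair.

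*Repair.* Draw $P_e$. Separately for each $a\in B$, start from $Q=P_e$ and repeatedly add the query of $T$ that lowers $w_a(Q)$ most. Stop when $w_a(Q)\le2\theta$, where $\theta=16K\sigma$. Let $R_a$ be the set of added queries. We claim that the procedure stops and that $E|R_a|\le4$.

For $\ell\ge0$, let $\mathcal U_\ell=\{Q\subseteq T:w_a(Q)\le2^\ell\theta\}$ and $F_\ell=\operatorname{dist}(P_e,\mathcal U_\ell)$. Lemma 4 gives $E[w_a(P_1)]\le e^2K\sigma\le\theta/2$. By Markov's inequality, $\Pr[P_1\notin\mathcal U_\ell]\le2^{-\ell-1}$. In particular $\mathcal U_\ell$ is nonempty, and Lemma 6 gives $E[F_\ell]\le2^{-\ell}$.

Consider a step that begins with $2^{\ell+1}\theta<w_a(Q)\le2^{\ell+2}\theta$. Since $Q\supseteq P_e$, adding some set of at most $F_\ell$ queries lowers $w_a(Q)$ by more than $2^\ell\theta$. By convexity of $j\mapsto1/(1+j)$, the decrease due to a set is at most the sum of the decreases due to its members. The greedy step thus gains more than $2^\ell\theta/F_\ell$, and at most $2F_\ell$ steps begin in this range. Summing over $\ell$ proves the claim.

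*The final pool.* Let $S=B\cup P_e\cup\bigcup_{a\in B}R_a$. All its weights are at most $32K\sigma$, and $D_S\supseteq D_B$. By (6) and (7),
$$E|S|\le5|B|+e|x|\le26|D_B|/\sigma.$$
With probability at least $1/2$, we have $|S|\le52|D_B|/\sigma$. The skew is then at most $52\cdot32K=1664K$. □

Combining Corollary 3 and Lemma 7 gives our main result.

THEOREM 8. *For every corpus, every pool $A$, and every $K\ge6$, there is $S\subseteq A$ with*
$$\operatorname{skew}(S)\le1664K\qquad\text{and}\qquad\frac{|D_S|}{|D_A|}\ge\frac{h+\ln K}{22\ln(3K\rho)}\ge\frac{h+\ln K}{22\ln(3Kn)}.$$

COROLLARY 9. *For $K\ge6$, there is also a sub-pool of skew at most $1664K$ and coverage at least $\ln K/(22\ln(3Kk))$.*

PROOF. Replace $A$ by a minimal sub-pool matching all of $D_A$. Each remaining query has a document matched by no other, so $n\le m$ and $\rho\le k$. Apply Theorem 8. □

### 4.3 Finding the pool

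LEMMA 10. *Given the documents, the pools of Theorem 5 (for fixed $\epsilon$) and Theorem 8 can be found in expected time polynomial in $n$ and $m$, with a constant-factor loss in the bounds on coverage and skew.*

PROOF. In Theorem 8 we may assume $K\le n$, since otherwise $S=A$ works. We run a sweep with threshold $K_1$ and output a $K_2$-flat vector. Here $(K_1,K_2)$ is $(1+\epsilon/32,\,1+\epsilon/16)$ for Theorem 5 and $(K,K+1)$ for Theorem 8.

Loads lie in $[0,n]$, where $-\varphi''\ge1/(2en^2)$. A feasible point with value within $\xi$ of the optimum therefore has loads within $O(n\sqrt\xi)$ of the optimal loads. Also, an optimum at one price is within $n\xi$ of optimal at any price at distance at most $\xi$.

Lower the price along a grid of spacing $\xi$, solving each concave program to within $\xi$. All prices lie in $[1/(3K_1n),m]$. Hence a suitable $\xi=1/\mathrm{poly}(n,m)$ determines $u_a/\sigma$, $c(x)$, and $\sigma|x|$ to any prescribed inverse-polynomial accuracy, both at and between grid points.

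Ban $a$ whenever the computed value of $u_a/\sigma$ exceeds $(K_1+K_2)/2$. This is a valid sweep with threshold $K_1$, so Lemmas 1 and 2 apply. Among the vectors computed after the bans at each grid point, take the one with the largest $c(x)$. It attains at least half the bound of Corollary 3, so the errors are negligible relative to $c(x)$. By (2), it is $K_2$-flat.

It remains to round. In Lemma 7, the base pool takes $O(m\log(2n)/\sigma)$ moves, where $\sigma\ge c(x)/n$, and each repair attempt succeeds with probability at least $1/2$. In Theorem 5 we have $Y\le4m$, so $Y(P_1)$ attains half our lower bound on its mean with probability $\Omega(\epsilon\,c(x)/m)$. In both cases we check the outcome and repeat if necessary. □

A sample whose size does not depend on $m$ can replace the corpus.

COROLLARY 11. *Let $n\ge2$ and $K\ge6$. From $O(n^2\log n)$ uniform random documents of $D_A$, one can find a pool that, with probability at least $2/3$, has skew $O(K)$ and coverage $\Omega((h+\ln K)/\ln(3Kn))$ on the full corpus.*

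PROOF. Apply Lemma 10 to the sample. The resulting pool has empirical coverage at least $c_1/\ln(3n)$ for an absolute constant $c_1>0$. Put $\eta=c_1/(4n\ln(3n))$. The largest empirical weight, divided by the sample size, is then at least $4\eta$.

Each of the at most $(n+1)2^n$ numbers $w_a(S)/m$ and $|D_S|/m$ is the mean $\mu$ of a $[0,1]$-valued function of a random document. By Chernoff bounds, $O(n/\eta)$ samples ensure, with probability $5/6$, that all the empirical means $\hat\mu$ satisfy $\mu\le2\hat\mu+\eta$ and $\hat\mu\le2\mu+\eta$. With probability $5/6$, the empirical value of $h$ is also at least $h/2$.

On these events, the true coverage of our pool is at least a quarter of the empirical coverage. Its true largest normalized weight is at most three times the empirical one. □

### 4.4 Corpus size and random documents

Suppose we are given a pool $S$ from Theorem 8 with $K=6$. The estimator is then bounded by a constant times its mean. By Chernoff bounds, $O(\epsilon^{-2}\log(1/\delta))$ queries estimate $|D_S|$ within a factor $1\pm\epsilon$ with probability $1-\delta$.

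Let $p_A$ be the fraction of the entire corpus lying in $D_A$. The extrapolation in [7, Section 4.1] then gives the corpus size from a further $O(\epsilon^{-2}\log(1/\delta)\ln(2\rho)/(hp_A))$ uniform random documents.

Bounded skew also makes the rejection sampler suggested in [7, Section 4.4] efficient. Suppose the largest weight $W$ is stored with the pool. Pick $a\in S$ uniformly, and output each document $d\ni a$ with probability $1/(W|d\cap S|)$, retrying if none is output. In each trial, every document of $D_S$ appears with probability $1/(W|S|)$. The sample is exactly uniform on $D_S$, and its expected cost is $\operatorname{skew}(S)=O(1)$ queries.

## 5. HARD CORPORA

### 5.1 Optimality of the trade-off

Since $1+\operatorname{rv}(S)\le\operatorname{skew}(S)$, the following result shows that both Theorem 5, for fixed $\epsilon$, and Theorem 8 are optimal up to constant factors. Its case $r=1$ does the same for Corollary 9.

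THEOREM 12. *For all integers $r\ge1$ and $N\ge2$, there is a corpus with $n=rN$, $k=N$, and $h=\ln(1+r)$ that has the following property. For every $K\ge1$, every pool $S\subseteq A$ with $1+\operatorname{rv}(S)\le K$ has coverage $O((h+\ln K)/\ln(3Kn))$.*

PROOF. Divide the queries into $N$ classes of size $r$. For class $i$, create $m_i=\lceil N/i\rceil$ documents matching exactly the queries of that class. Then $m\ge N\ln N$.

Let $I$ be the set of classes that $S$ meets, and let $q=|I|$. If $S$ has $s_i\le r$ queries in class $i$, each has weight $m_i/s_i$. Therefore
$$K|D_S|^2\ge|S|\sum_{i\in I}\frac{m_i^2}{s_i}\ge\frac qr\sum_{i\in I}m_i^2.$$
By Cauchy–Schwarz, the classes $i\in I$ with $i<q/(4rK)$ contain at most
$$\left(\frac q{4rK}\sum_{i\in I}m_i^2\right)^{1/2}\le\frac{|D_S|}2$$
documents. There are at most $q$ other classes in $I$, each of index at least $q/(4rK)$. As $m_i\le2N/i$, they contain at most $2N(1+\ln(1+4rK))$ documents. Hence
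$$\frac{|D_S|}m\le\frac{4(1+\ln(1+4rK))}{\ln N}=O\left(\frac{h+\ln K}{\ln N}\right).$$
If $rK\le N$, then $\ln(3Kn)\le4\ln N$ and we are done. If $rK>N$, then $\ln(3Kn)=O(h+\ln K)$, and the claim holds because coverage is at most one. □

### 5.2 Pruning by weight or frequency

LEMMA 13. *For every integer $t\ge2$, there is a corpus with $n=\Theta(t^5)$ that has a sub-pool of coverage one and skew one, and on which the following holds. Suppose that membership in a nonempty pool $S$ is a function of the query's number of matches and its weight in $A$. Then $S$ has coverage at most $1/t$, or $1+\operatorname{rv}(S)\ge t/8$.*

PROOF. Take $t^3$ documents that each have $t^2$ private queries. Take $t^2$ further documents that each have one private query and the same $t^2-1$ common queries. Choosing one private query per document gives coverage one and skew one.

Every private query has one match and weight $1/t^2$ in $A$. Every common query has $t^2$ matches and weight $1$. So $S$ consists of the common queries, the private queries, or both. In the first case its coverage is at most $1/t$.

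In the other two cases, $|S|\ge t^5$, $|D_S|\le2t^3$, and at least $t^2-1$ queries have weight $1$ in $S$. These are the common queries if they are present, and otherwise the private queries of the last $t^2$ documents. Thus $1+\operatorname{rv}(S)\ge t^5(t^2-1)/(4t^6)\ge t/8$. □

On this corpus, truncating the weight distribution below $1$ leaves a constant random variable. Deleting the corresponding queries leaves relative variance $\Omega(n^{1/5})$.

### 5.3 Discussion and caveats

1. Our results concern the design of a pool. Designing one uses the corpus or a large sample of it, and the result is stored as an explicit list. We do not obtain a cheaper one-time count of an unknown corpus.

2. Coverage is measured within $D_A$. The vocabulary bias discussed in [7] remains.

3. Theorem 12 is a worst-case statement about the estimator of [7] with uniformly chosen queries. Particular corpora may have much better pools, and other estimators are not subject to the bound.

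4. The constants have not been optimized, and we report no experiments.

## 6. CONCLUSIONS

Although the natural pruning rules can fail badly, every pool contains a sub-pool of constant skew that retains at least an inverse-logarithmic share of its documents. We determined, up to constant factors, how the worst-case share depends on the permitted skew and on document length.

Two questions remain. Can the relative variance in Theorem 5 be made arbitrarily small at only a constant-factor cost in coverage? And how many random documents are needed to find a pool as good as that of Corollary 11?
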